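# Short Convergence Proofs for Smoothing Newton and Quasi-Newton Methods for Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Fukushima proposed a smoothing Newton method and a smoothing Broyden-like method for the mixed complementarity problem. We give short proofs of the convergence theorems for both methods, with the algorithms unchanged. The Broyden-like method converges globally if the smoothed Jacobians are nonsingular and the Jacobian of the problem is Lipschitz continuous on a bounded convex set containing the level set. The rate is superlinear if the limit is strictly complementary and the median equation has a nonsingular Jacobian there. Both facts come from one inequality for the update. The rate follows because the squared error of the matrix plus the error of the iterate is eventually nonincreasing, whatever steplengths are taken. The same line search lemmas give superlinear convergence of the Newton method when the smoothed Jacobians are nonsingular and an accumulation point is regular, and quadratic convergence under an additional Lipschitz condition.

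**Key words:** Mixed complementarity problem, smoothing function, Newton's method, Broyden-like method, potential function

## 1. Introduction

Consider a continuously differentiable mapping $F:R^n\to R^n$ and bounds $-\infty\le l_i<u_i\le\infty$, $i=1,\dots,n$. The mixed complementarity problem MCP($F$) asks for a point $x$ of the box $X=\{x\in R^n \mid l\le x\le u\}$ with
$$F(x)^T(y-x)\ge0,\qquad\forall y\in X. \tag{1.1}$$
Its solutions are exactly the zeros of
$$\Phi(x)=2\,\mathrm{mid}\{x-l,\,F(x),\,x-u\}, \tag{1.2}$$
where the median is taken in each component.

Since $\Phi$ is nonsmooth, Li and Fukushima [11] approximated it by the function of Chen and Harker [3], Kanzow [9] and Smale [18]. Their Newton method is of the Jacobian smoothing type studied by Chen, Qi and Sun [4]. Their quasi-Newton method uses a Broyden-like update and a derivative-free line search. Globalized methods of this kind were analyzed for smooth equations by Griewank [7] and by Li and Fukushima [12], and for semismooth equations in [13].

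The analysis of [11] culminates in the global and superlinear convergence of the Broyden-like method [11, Theorems 5.1 and 5.3]. The difficulty in the rate is a circularity. The classical theory [1, 6] controls the matrices $B_k$ once $\sum\|x_k-x^*\|<\infty$ is known, but good matrices are needed to make the iterates converge that fast. A local analysis avoids this by starting with an accurate matrix [1, 14]. In [11] the circle is broken in stages. The squared secant errors are shown to vanish in the mean, and the growth of the residual is bounded at iterations with a large error. The resulting estimates are multiplied together, and the arithmetic-geometric mean inequality gives summability. A second analysis of the matrices then gives the rate. Both matrix arguments are taken over from [10].

In this paper, we replace these stages by one observation. If $J$ is the Jacobian of $\Phi$ at the limit $x^*$, then
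$$W_k=\|B_k-J\|_F^2+\|x_k-x^*\| \tag{1.3}$$
is eventually nonincreasing. When $B_k$ is inaccurate along the search direction, the update lowers the first term by a fixed amount. When it is accurate, the step halves the second term. The Dennis-Moré condition follows by telescoping. Global convergence follows from the same estimate of the update and the triangle inequality. We prove both theorems under the assumptions of [11], recalled below as Assumptions A, B and C. We also treat the Newton method, which needs only a few more lines. No lemma of [10] or [11] is used, and the theory of semismooth functions enters only in a side remark.

Several ingredients are borrowed. Lemma 5.1 is a squared form of the Frobenius norm estimates of Broyden, Dennis and Moré [1] and of Moré and Trangenstein [15]. The measure of directional error is that of Dennis and Moré [6], and Lemmas 3.1 to 3.3 streamline line search arguments from [11]. Potential functions for quasi-Newton matrices are familiar from Byrd and Nocedal [2]. Bounds combining a squared Frobenius error with the distance to the solution occur in the local analysis of Lin, Ye and Zhang [14], and in the regret analysis of an extragradient method for monotone equations by Jiang and Mokhtari [8]. What we have not seen before is the use of (1.3) to remove the summability stage for a globalized Broyden-like method.

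Section 2 records the properties of the smoothing function, and Section 3 studies the iteration common to both methods. Sections 4 and 5 treat the Newton method and the Broyden-like method, respectively.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $F'$ for the Jacobian. We call $F'$ Lipschitz at $x^*$ if $\|F'(x)-F'(x^*)\|=O(\|x-x^*\|)$. All rates are Q-rates.

## 2. The Smoothing Function and Its Properties

For $\epsilon\ge0$, put $g_\epsilon(t)=t+\sqrt{t^2+\epsilon^2}$ and $z(x)=x-F(x)$. The smoothing function of [11] can be written as
$$\Phi_i^\epsilon(x)=2F_i(x)+\psi_i^\epsilon(z_i(x)),\qquad \psi_i^\epsilon(t)=g_\epsilon(t-u_i)-g_\epsilon(l_i-t), \tag{2.1}$$
where a term with an infinite bound is omitted. We have $\Phi^0=\Phi$. The function $\psi_i^0$ is piecewise linear, with slope $0$ on $(l_i,u_i)$ and slope $2$ outside $[l_i,u_i]$. We call the finite bounds its kinks. Since $0\le g_\epsilon-g_{\epsilon'}\le\epsilon-\epsilon'$ for $\epsilon\ge\epsilon'\ge0$, and the two terms of $\psi_i^\epsilon$ have opposite signs,
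$$\|\Phi^\epsilon(x)-\Phi^{\epsilon'}(x)\|\le\sqrt n\,|\epsilon-\epsilon'|. \tag{2.2}$$

For $a\in R^n$, let
$$V(a,x)=\mathrm{diag}(a)+(2I-\mathrm{diag}(a))F'(x).$$
If $\epsilon>0$, then
$$(\Phi^\epsilon)'(x)=V(a,x),\qquad a_i=(\psi_i^\epsilon)'(z_i(x))\in[0,2). \tag{2.3}$$
The range of $a_i$ follows because $g_\epsilon'$ is positive, strictly increasing, and satisfies $g_\epsilon'(t)+g_\epsilon'(-t)=2$.

Let $\partial_C\Phi(x)$ be the set of matrices whose $i$th row lies in the Clarke generalized gradient of $\Phi_i$ at $x$ for every $i$. Locally, $\Phi_i$ is either smooth or the maximum or minimum of two smooth functions. Where these two agree, the generalized gradient is the segment joining their gradients [5, Proposition 2.3.12]. Thus
$$\partial_C\Phi(x)=\{V(a,x)\mid a_i\in\partial\psi_i^0(z_i(x)),\ i=1,\dots,n\}, \tag{2.4}$$
where $\partial\psi_i^0(t)$ is $[0,2]$ at a kink and consists of the slope elsewhere.

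As in [11], let $\Delta(x)\in(0,\infty]$ be the least of the numbers $(z_i(x)-l_i)^2$ and $(z_i(x)-u_i)^2$ over those $i$ for which $z_i(x)$ is not a kink. It equals $\infty$ if there is no such $i$. For a given solution $x^*$, put
$$\mu(x)=\max\{\|F'(y)-F'(x^*)\| \mid \|y-x^*\|\le\|x-x^*\|\}.$$

**Lemma 2.1** *Let $\Phi(x^*)=0$ and $C_0=\|I-F'(x^*)\|$. For every $x$ in some neighborhood of $x^*$ and every $\epsilon>0$, there is $V\in\partial_C\Phi(x^*)$ such that*
$$\|\Phi(x)-V(x-x^*)\|\le2\mu(x)\|x-x^*\|, \tag{2.5}$$
$$\|(\Phi^\epsilon)'(x)-V\|\le2\mu(x)+C_0\,\epsilon^2/\Delta(x). \tag{2.6}$$

**Proof** Take $a$ from (2.3). Let $b_i=a_i$ if $z_i(x)$ is a kink, and otherwise let $b_i$ be the slope of $\psi_i^0$ at $z_i(x)$. For $x$ near $x^*$, the segment from $z_i(x^*)$ to $z_i(x)$ contains no kink except possibly $z_i(x^*)$. Hence $b_i\in\partial\psi_i^0(z_i(x^*))$ and
$$\psi_i^0(z_i(x))-\psi_i^0(z_i(x^*))=b_i\,(z_i(x)-z_i(x^*)).$$
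So $V=V(b,x^*)$ belongs to $\partial_C\Phi(x^*)$, and
$$\Phi(x)-V(x-x^*)=(2I-\mathrm{diag}(b))\big(F(x)-F(x^*)-F'(x^*)(x-x^*)\big).$$
This gives (2.5). For $t\ne0$, we have
$$|g_\epsilon'(t)-g_0'(t)|=1-(1+\epsilon^2/t^2)^{-1/2}\le\epsilon^2/(2t^2),$$
so $|a_i-b_i|\le\epsilon^2/\Delta(x)$. Now (2.6) follows from
$$V(a,x)-V=(2I-\mathrm{diag}(a))(F'(x)-F'(x^*))+\mathrm{diag}(a-b)(I-F'(x^*)).\qquad\square$$

We call a point $x^*$ *regular* if all matrices in the compact set $\partial_C\Phi(x^*)$ are nonsingular, and then let $\beta$ be the largest norm of their inverses. By (2.5), near a regular solution,
$$\|x-x^*\|\le2\beta\|\Phi(x)\|. \tag{2.7}$$
In particular, a regular solution is isolated.

## 3. The Common Iteration and Its Properties

Both methods are instances of the following scheme. We abbreviate $\Phi^{\epsilon_k}$ to $\Phi^k$ and $\|\Phi(x_k)\|$ to $r_k$.

**Algorithm 0** (Common Iteration)

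**Step 0.** Fix $\rho_1,\rho_2\in(0,1)$ and $\sigma_1,\sigma_2,\gamma>0$ with $\kappa:=\sqrt n\gamma<\min\{\frac12,\rho_2\}$. Let $\eta_k>0$ satisfy $\sum\eta_k\le\eta<\infty$; these numbers may be generated during the run. Take $x_1$ with $r_1>0$, take $0<\epsilon_1\le\gamma r_1/2$, and set $k:=1$.

**Step 1.** Given a nonsingular matrix $B_k$, compute $p_k=-B_k^{-1}\Phi(x_k)$.

**Step 2.** Set $\lambda_k:=1$ if
$$\|\Phi^k(x_k+p_k)\|+\sigma_1\|p_k\|^2\le\rho_2\|\Phi^k(x_k)\|. \tag{3.1}$$
Otherwise, take for $\lambda_k$ the largest $\lambda\in\{1,\rho_1,\rho_1^2,\dots\}$ with
$$\|\Phi^k(x_k+\lambda p_k)\|+\sigma_2\|\lambda p_k\|^2\le\|\Phi^k(x_k)\|+\eta_k. \tag{3.2}$$

**Step 3.** Set $s_k:=\lambda_kp_k$ and $x_{k+1}:=x_k+s_k$. Stop if $r_{k+1}=0$.

**Step 4.** If (3.1) holds or $\gamma r_{k+1}\le\epsilon_k$, choose $0<\epsilon_{k+1}\le\frac12\min\{\gamma r_{k+1},\epsilon_k\}$. Otherwise, set $\epsilon_{k+1}:=\epsilon_k$. Increase $k$ by one and return to Step 1.

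**Remark** (i) The search in Step 2 is finite because $\eta_k>0$. A run that stops has found a solution, so we consider only infinite runs.

(ii) Let $K$ be the set of iterations at which Step 4 reduces $\epsilon_k$. That step ensures
$$\sqrt n\,\epsilon_k\le\kappa r_k\ \text{ for all }k,\qquad \sqrt n\,\epsilon_k\le\kappa r_k/2\ \text{ if }k-1\in K. \tag{3.3}$$

Following [11], define the level set $\Omega=\{x\mid\|\Phi(x)\|\le\frac74r_1+\eta\}$.

**Lemma 3.1** *(i) We have $\{x_k\}\subset\Omega$ and $\sum\|s_k\|^2<\infty$.*

*(ii) If $K$ is infinite, then $r_k\to0$.*

*(iii) If $r_k\to0$ and an accumulation point $x^*$ of $\{x_k\}$ is an isolated solution, then $x_k\to x^*$.*

**Proof** Let $M_k=\|\Phi^k(x_k)\|+\sqrt n\epsilon_k$ and $\sigma=\min\{\sigma_1,\sigma_2\}$. By (2.2) and Step 2, we have $r_k\le M_k\le r_k+2\sqrt n\epsilon_k$ and
$$M_{k+1}\le\|\Phi^k(x_{k+1})\|+\sqrt n\epsilon_k\le M_k-\sigma\|s_k\|^2+\eta_k. \tag{3.4}$$
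Since $M_1\le\frac32r_1$, summing gives (i).

The sequence $M_k+\sum_{j\ge k}\eta_j$ is nonincreasing, so $M_k$ has a limit $M\ge0$. For $k\in K$, either (3.1) holds or $r_{k+1}\le\epsilon_k/\gamma$. In both cases, $M_{k+1}\le\rho_2M_k+O(\epsilon_k)$. If $K$ is infinite, then $\epsilon_k\to0$, so $M\le\rho_2M$ and $M=0$. This proves (ii).

Part (iii) is Ostrowski's argument [16]. For small $\delta>0$, the shell $\delta\le\|x-x^*\|\le2\delta$ contains no zero of $\Phi$, so the iterates eventually avoid it. Since $s_k\to0$, they eventually cannot jump across it, and so they remain within $\delta$ of $x^*$. □

For any matrix $J$, define the directional error
$$\omega_k(J)=\frac{\|(B_k-J)p_k\|}{\|p_k\|}.$$
The next two lemmas show what a small directional error achieves, first globally and then locally.

**Assumption A** The matrix $(\Phi^\epsilon)'(x)$ is nonsingular for all $\epsilon>0$ and all $x$.

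**Lemma 3.2** *Let Assumption A hold. If $x_k\to\bar x$ and $\omega_k\big((\Phi^k)'(x_k)\big)\to0$ along some subsequence, then $K$ is infinite.*

**Proof** Suppose not. Then $\epsilon_k=\bar\epsilon>0$ for all large $k$. Put $G=\Phi^{\bar\epsilon}$. Along the subsequence,
$$G'(\bar x)p_k+\Phi(x_k)=(G'(\bar x)-B_k)p_k=o(\|p_k\|).$$
As $G'(\bar x)$ is nonsingular, these $p_k$ are bounded and converge to $\bar p=-G'(\bar x)^{-1}\Phi(\bar x)$.

Let $r=\|\Phi(\bar x)\|$. By (3.3) and (2.2), we have $r>0$ and $\|G(\bar x)-\Phi(\bar x)\|\le\kappa r$. Hence $\bar p\ne0$ and $\|G(\bar x)\|\ge(1-\kappa)r$. As $t\downarrow0$,
$$\|G(\bar x+t\bar p)\|=\|(1-t)G(\bar x)+t(G(\bar x)-\Phi(\bar x))\|+o(t)\le\|G(\bar x)\|-t(1-2\kappa)r+o(t).$$
We can therefore fix a power $t$ of $\rho_1$ such that
$$\|G(\bar x+t\bar p)\|+\sigma_2\|t\bar p\|^2<\|G(\bar x)\|.$$
By continuity, $\lambda=t$ satisfies (3.2) for all large $k$ in the subsequence. For these $k$ we get $\|s_k\|\ge t\|p_k\|\to t\|\bar p\|>0$, contrary to Lemma 3.1(i). □

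When $x_k\to x^*$, we write $d_k=\|x_k-x^*\|$ and $\mu_k=\mu(x_k)$.

**Lemma 3.3** *Let $\{x_k\}$ converge to a regular solution $x^*$. Let $V_k$ be the matrix given by Lemma 2.1 for $(x_k,\epsilon_k)$, and let $\omega_k=\omega_k(V_k)$. There is $\bar\omega>0$ such that, for every large $k$ with $\omega_k\le\bar\omega$,*
$$d_{k+1}\le2\beta(\omega_k+2\mu_k)\,d_k\le d_k/2, \tag{3.5}$$
*and $k-1\in K$ implies $k\in K$.*

**Proof** Let $L$ be a Lipschitz constant of $\Phi$ near $x^*$. Choose $\bar\omega$ with $\beta\bar\omega\le\frac15$ and $4\beta^2L\bar\omega<\min\{1-2\kappa,\rho_2/4\}$. Consider large $k$ with $\omega_k\le\bar\omega$, and put $t_k=\|x_k+p_k-x^*\|$. The identity
$$V_k(x_k+p_k-x^*)=(V_k-B_k)p_k-\big(\Phi(x_k)-V_k(x_k-x^*)\big)$$
and (2.5) give $t_k\le\beta\omega_k(t_k+d_k)+2\beta\mu_kd_k$. Hence $t_k$ satisfies the bounds claimed for $d_{k+1}$ in (3.5), and $\|p_k\|\le2d_k$. By (2.7),
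$$q_k:=\frac{\|\Phi(x_k+p_k)\|+(\sigma_1+\sigma_2)\|p_k\|^2}{r_k}\le4\beta^2L\bar\omega+o(1),$$
so $q_k\le\min\{1-2\kappa,\rho_2/4\}$.

Put $\kappa_k=\sqrt n\epsilon_k/r_k$. By (2.2),
$$\|\Phi^k(x_k+p_k)\|+(\sigma_1+\sigma_2)\|p_k\|^2\le(\kappa_k+q_k)r_k,\qquad\|\Phi^k(x_k)\|\ge(1-\kappa_k)r_k.$$
Since $\kappa_k\le\kappa$, we have $\kappa_k+q_k\le1-\kappa_k$. Thus (3.2) holds with $\lambda=1$, so $\lambda_k=1$ and $d_{k+1}=t_k$.

If $k-1\in K$, then $\kappa_k\le\min\{\frac14,\frac12\rho_2\}$ by (3.3). Hence $\kappa_k+q_k\le\frac34\rho_2\le\rho_2(1-\kappa_k)$, which gives (3.1) and $k\in K$. □

## 4. The Smoothing Newton Method and Its Convergence

**Algorithm 1** (Smoothing Newton Method [11]) Run Algorithm 0 with $B_k=(\Phi^k)'(x_k)$. For $k\in K$, take
$$\epsilon_{k+1}=\min\{\tfrac12\gamma r_{k+1},\ \tfrac12\epsilon_k,\ \Delta(x_{k+1})\}.$$

**Theorem 4.1** *Let Assumption A hold, and let the sequence generated by Algorithm 1 have an accumulation point, as it does when $\Omega$ is bounded. Then $K$ is infinite, $r_k\to0$, and every accumulation point solves MCP($F$).*

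**Proof** Here $\omega_k\big((\Phi^k)'(x_k)\big)=0$ for all $k$. Apply Lemmas 3.2 and 3.1. □

**Theorem 4.2** *Let Assumption A hold, and let the sequence generated by Algorithm 1 have a regular accumulation point $x^*$. Then $x_k\to x^*$ superlinearly. If $F'$ is Lipschitz at $x^*$, the rate is quadratic.*

**Proof** By Theorem 4.1, (2.7) and Lemma 3.1(iii), $x^*$ is a solution and $x_k\to x^*$. If $k-1\in K$, then $\epsilon_k\le\Delta(x_k)$. For large such $k$, (2.6) and (3.3) give
$$\omega_k(V_k)\le2\mu_k+C_0\epsilon_k=O(\mu_k+d_k).$$
Lemma 3.3 then yields $k\in K$ and $d_{k+1}=O\big((\mu_k+d_k)d_k\big)$. Since $K$ is infinite, induction shows that this holds for all large $k$. Finally, $\mu_k\to0$, and $\mu_k=O(d_k)$ in the Lipschitz case. □

**Remark** (i) These are Theorems 4.2, 4.3 and 4.6 of [11]. The first of them is stated there without assuming an accumulation point, although its proof selects one. The assumption cannot be dropped: for $X=R$ and $F(x)=e^x+1$, Assumption A holds but $r_k>2$ for all $k$.

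(ii) Assumption A holds if $F'(x)$ is always a $P$ matrix. It also holds if $F'(x)$ is always a $P_0$ matrix and each variable has a finite bound. Indeed, by (2.3), $(\Phi^\epsilon)'(x)$ is a positive row scaling of $D+F'(x)$, where $D=\mathrm{diag}(a_i/(2-a_i))$. The entries of $D$ are nonnegative, and positive in the second case. Expansion in principal minors gives $\det(D+F'(x))>0$.

## 5. The Smoothing Quasi-Newton Method and Its Convergence

**Algorithm 2** (Smoothing Broyden-like Method [11]) Fix $\bar\theta\in(0,1)$ and a nonsingular $B_1$. Run Algorithm 0 with $\epsilon_{k+1}=\frac12\min\{\gamma r_{k+1},\epsilon_k\}$ for $k\in K$, and with
$$B_{k+1}=B_k+\theta_k\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2},\qquad y_k=\Phi^k(x_{k+1})-\Phi^k(x_k).$$
Here $\theta_k$ is any number with $|\theta_k-1|\le\bar\theta$ for which $B_{k+1}$ is nonsingular.

**Remark** In [11], the tolerances are $0<\eta_1\le r_1$ and $\eta_{k+1}=\min\{\eta_k/2,r_{k+1}\}$, and the proof of the rate uses $\eta_k\le r_k$. We need only their summability.

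Put $c=1-\bar\theta$. For any matrix $J$, let
$$e_k(J)=\max_{x\in[x_k,x_{k+1}]}\|(\Phi^k)'(x)-J\|.$$
The following inequality is all that we use about the update.

**Lemma 5.1** *For every $k$ and every matrix $J$,*
$$\|B_{k+1}-J\|_F^2\le\|B_k-J\|_F^2-c\,\omega_k(J)^2+\frac4c\,e_k(J)^2. \tag{5.1}$$

**Proof** Write $\omega=\omega_k(J)$, $e=e_k(J)$ and $v=s_k/\|s_k\|$. The matrices $B_{k+1}-J$ and $B_k-J$ agree on $v^\perp$. Their squared Frobenius norms therefore differ by $\|(B_{k+1}-J)v\|^2-\omega^2$. Moreover,
$$(B_{k+1}-J)v=(1-\theta_k)(B_k-J)v+\theta_k\frac{y_k-Js_k}{\|s_k\|}.$$
By the mean value inequality, this vector has norm at most $\bar\theta\omega+2e=\bar\theta\omega+c\,(2e/c)$. By convexity, the square of this bound is at most $\bar\theta\omega^2+4e^2/c$. □

**Assumption B** The mapping $F'$ is Lipschitz continuous on a bounded convex set $\bar\Omega\supset\Omega$.

**Theorem 5.1** *Let Assumptions A and B hold, and let $\{x_k\}$ be generated by Algorithm 2. Then $K$ is infinite and $r_k\to0$. The sequence is bounded, and every accumulation point solves MCP($F$).*

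**Proof** By Lemma 3.1, it suffices to show that $K$ is infinite. Suppose not, so that $\Phi^k$ is a fixed mapping $G$ for all large $k$. For $\epsilon>0$, the function $g_\epsilon'$ is bounded and Lipschitz. By (2.3), $G'$ is therefore Lipschitz on $\bar\Omega$, say with constant $L$ in the Frobenius norm. Let $J_k=G'(x_k)$ and $\omega_k=\omega_k(J_k)$. For large $k$, both $e_k(J_k)$ and $\|J_{k+1}-J_k\|_F$ are at most $L\|s_k\|$.

Fix a large $m$, and for $k\ge m$ put
$$U_k=\Big(\|B_k-J_k\|_F^2+c\sum_{j=m}^{k-1}\omega_j^2\Big)^{1/2}.$$
This is the Euclidean norm of the vector $(B_k-J_k,\sqrt c\,\omega_m,\dots,\sqrt c\,\omega_{k-1})$. Replacing $J_{k+1}$ by $J_k$ in $U_{k+1}$ changes it by at most $L\|s_k\|$. Thus (5.1) gives
$$U_{k+1}\le\Big(U_k^2+\frac4cL^2\|s_k\|^2\Big)^{1/2}+L\|s_k\|\le U_k+C\|s_k\|,$$
where $C=L(1+2/\sqrt c)$. Summing over $N$ iterations and using the Cauchy-Schwarz inequality, we obtain
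$$\sqrt{cN}\,\inf_{j\ge m}\omega_j\le U_{m+N}\le U_m+C\sqrt N\Big(\sum_{j\ge m}\|s_j\|^2\Big)^{1/2}.$$
Divide by $\sqrt N$, let $N\to\infty$, and then let $m\to\infty$. Lemma 3.1(i) gives $\liminf\omega_k=0$. Since $\{x_k\}$ is bounded, Lemma 3.2 applies and shows that $K$ is infinite, a contradiction. □

**Remark** In Theorems 4.1 and 5.1, the whole sequence converges if one accumulation point is an isolated solution, by Lemma 3.1(iii). A zero $x^*$ of a semismooth mapping is isolated if it is BD-regular, that is, if all matrices in the B-differential at $x^*$ are nonsingular [17, Proposition 2.5]. Since $\Phi$ is piecewise smooth and hence semismooth, this recovers Theorems 4.4 and 5.2 of [11].

We come to the rate. A solution $x^*$ is *strictly complementary* if no $z_i(x^*)$ is a kink. In that case $\Phi$ is continuously differentiable near $x^*$, and the BD-regularity assumed in [11] means that $\Phi'(x^*)$ is nonsingular.

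**Assumption C** The sequence generated by Algorithm 2 converges to a strictly complementary solution $x^*$, and $J=\Phi'(x^*)$ is nonsingular.

**Theorem 5.2** *Let Assumption C hold, and let $F'$ be Lipschitz at $x^*$. Then $x_k\to x^*$ superlinearly. In particular, this is true under Assumptions B and C.*

**Proof** Since $x^*$ is an interior point of $\Omega$, Assumption B implies the Lipschitz condition. By strict complementarity, $\partial_C\Phi(x^*)=\{J\}$ and $\Delta$ is bounded away from zero near $x^*$. So Lemma 3.3 applies with $V_k=J$ and $\omega_k=\omega_k(J)$.

Since $\epsilon_k\le\gamma r_k=O(d_k)$, (2.6) gives $e_k(J)=O(d_k+d_{k+1})$. By (5.1), there is a constant $C$ such that $W_k=\|B_k-J\|_F^2+d_k$ satisfies, for large $k$,
$$W_{k+1}\le W_k-c\,\omega_k^2+\zeta_k,\qquad\zeta_k=d_{k+1}-d_k+C(d_k+d_{k+1})^2.$$
Note that $\zeta_k\to0$. For large $k$ there are two cases.

- If $\omega_k>\bar\omega$, then $\zeta_k\le c\bar\omega^2/2\le c\,\omega_k^2/2$.
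- If $\omega_k\le\bar\omega$, then $d_{k+1}\le d_k/2$ by (3.5), and so $\zeta_k\le-d_k/2+4Cd_k^2\le0$.

In both cases,
$$W_{k+1}\le W_k-\frac c2\,\omega_k^2.$$
Since $W_k\ge0$, we get $\sum\omega_k^2<\infty$ and $\omega_k\to0$. Hence (3.5) holds for all large $k$, and
$$d_{k+1}/d_k\le2\beta(\omega_k+2\mu_k)\to0.\qquad\square$$

Theorems 5.1 and 5.2 contain Theorems 5.1 and 5.3 of [11].

## 6. Conclusion

We have proved the convergence theorems for the two methods of [11] from a common set of lemmas. For the Broyden-like method, inequality (5.1) is used with the current Jacobian to obtain global convergence, and with the limiting Jacobian to obtain the rate. The proof of the rate needs no preliminary estimate of the speed of convergence and no relation between $\eta_k$ and the residual. It does retain strict complementarity, which supplies the single matrix $J$ in the potential. It would be interesting to know whether a similar potential applies to the method of [13], which can converge superlinearly without that assumption.
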